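# Computing robust control invariant sets of constrained nonlinear systems: Optimal convergence and sampling exponents at almost every disturbance bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast subdivision approximates the largest robust control invariant set (RCIS) of a discrete-time nonlinear system. The system has $n\ge2$ states, compact constraints, dynamics that are Lipschitz in the state, and an additive disturbance in a box of radius $r$. Other disturbances may enter nonlinearly. We study an adaptive algorithm which gives invariant inner approximations and convergent outer approximations for every $r\ge0$. For each such system and almost every $r$, both approximations have Hausdorff error $O((h\log^{1+\gamma}(1/h))^{1/n})$ for all $\gamma>0$, where $h$ is the cell size. If the dynamics have $s$ derivatives in the state with a known bound, then for almost every $r$ accuracy $\varepsilon$ is certified after sampling the dynamics at $\varepsilon^{-n(n-1)/s}$ states, up to logarithmic factors. Neither exponent can be improved. The lower bounds hold for switched affine systems on a cube, throughout an interval of values of $r$. The sampling bound applies to every algorithm that remains correct under $C^s$-bounded perturbations of the dynamics. For Lipschitz systems, the error bound fails with $\gamma=0$.

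**Keywords:** Nonlinear systems; Invariant sets; Subdivision; Convergence rate; Query complexity.

## 1 Introduction

A robust control invariant set (RCIS) is a set in which feedback can hold the state whatever the disturbances do. The largest RCIS inside the state constraints describes exactly where a plant can be operated safely, and is a basic object of constrained control [1, 2]. For nonlinear systems it usually has to be approximated, so one needs to know how much computation a given accuracy requires.

Decardi-Nelson and Liu [3] combined symbolic images [4] with the subdivision technique [5]. Their main theorem asserts that the resulting outer approximations decrease to the largest RCIS. It gives no rate, and its selection rule needs a correction for state feedback (Section 2.2). In [6] they reduced the growth in the number of cells by refining near the boundary, and assessed the gain numerically.

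Convergence of grid methods for viability and discriminating kernels is classical [7, 8]. Invariant inner approximations obtained from a robustness margin are due to Rungger and Tabuada [9] for linear systems and to Li and Liu [10] for switched nonlinear systems; see also [11]. Rates are known under additional structure. Rieger [12] assumes a shadowing property, and Liu and Ozay [13] treat linear systems. Sampling complexity has been studied for finite-time reachable sets [14], and for level sets of a directly observable function with accuracy measured in function values [15]. We are not aware of a Hausdorff rate for the largest RCIS of a general nonlinear system.

No power rate holds at all disturbance bounds, even for smooth systems (Section 4.2). We show that one does hold at almost all of them. Consider any system with $n\ge2$ states, compact constraints, dynamics that are Lipschitz in the state, and an additive box disturbance of radius $r$. Both examples in [3] have this form.

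1. For almost every $r$, the inner and outer approximations on cells of size $h$ converge at the rate $h^{1/n}$, up to a logarithmic factor (Theorem 1). No convexity, contractivity, controllability or genericity of the dynamics is required.
2. For almost every $r$, only $O(h^{1-n})$ cells are processed. With $s$ bounded derivatives, accuracy $\varepsilon$ is certified from $\varepsilon^{-n(n-1)/s}$ sampled states, up to logarithmic factors (Theorem 2). This count does not include the sampling of inputs and disturbances at those states.
3. The exponents $1/n$ and $n(n-1)/s$ are optimal, already on switched affine systems (Theorem 3). For Lipschitz systems a logarithmic factor in the rate is necessary (Proposition 1).

The algorithm is assembled from known ideas. Enclosure between invariant sets of different margins follows [9, 10]. Refinement of undecided cells only appears in [16, 17], and bisection with local interpolation appears in [15]. The contribution is the rates and the matching lower bounds. The upper bound counts near-critical values, in the spirit of Yomdin [18]. The lower bound makes an affine infinite-horizon game generate a function with an interval of critical values, similar to those of Whitney [19] and Grinberg [20].

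Section 2 states the problem and constructs the finite model. Section 3 gives the algorithm and the upper bounds. Section 4 proves the lower bounds through two examples, and Section 5 concludes.

**Notation.** $|\cdot|$ is the infinity norm and $\mathbb B$ is its closed unit ball. Sums of sets are Minkowski sums. The Hausdorff distance is $d_H$, with $d_H(\emptyset,\emptyset)=0$ and $d_H(S,\emptyset)=\infty$ for $S\neq\emptyset$. The union of a family $\mathcal F$ of sets is $\bigcup\mathcal F$, and $t_+=\max(t,0)$. "Almost every" refers to Lebesgue measure.

## 2 Preliminaries

### 2.1 System description and problem formulation

Let $n\ge2$ and $r\ge0$. We study

$$x^+=f(x,u,w)+b,\qquad x\in X\subset\mathbb R^n,\quad u\in U,\quad w\in W,\quad b\in r\mathbb B. \tag{1}$$

The input $u$ is chosen before the disturbances $w$ and $b$ are known. The case $r=0$ is the general system of [3].

**Assumption 1 (Compactness).** $X$, $U$ and $W$ are nonempty compact subsets of Euclidean spaces. The set $X$ lies in a closed axis-parallel cube $Q$ of side $\ell$.

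**Assumption 2 (Regularity of order $s$).** The map $f:Q\times U\times W\to\mathbb R^n$ is continuous, with a known modulus of continuity. For a known integer $s\ge1$ and a known constant $L$, the map $f$ and its partial derivatives in $x$ of order at most $s-1$ are $L$-Lipschitz in $x$.

For $s=1$ no differentiability is required.

It is useful to allow negative disturbance bounds. For $S\subset\mathbb R^n$ put

$$S^t=\{p:p+t\mathbb B\subset S\}\quad(t\ge0),\qquad S^t=S+|t|\mathbb B\quad(t<0).$$

This set increases with $S$. Since $t\mathbb B+t'\mathbb B=(t+t')\mathbb B$ for $t,t'\ge0$,

$$S^t+\delta\mathbb B\subset S^{t-\delta}\qquad(t\in\mathbb R,\ \delta\ge0). \tag{2}$$

**Definition 1.** A set $S\subset X$ is *$t$-invariant* if each $x\in S$ has an input $u\in U$ with $f(x,u,W)\subset S^t$. The union of all $t$-invariant sets is $t$-invariant, and is denoted by $R_t$.

For $r\ge0$, the $r$-invariant sets are exactly the RCISs of (1), and $R_r$ is the largest one. Given $\varepsilon>0$, we seek an RCIS $I$ and a set $O$ such that $I\subset R_r\subset O$ and $d_H(I,O)\le\varepsilon$.

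**Definition 2.** A *query* is a state $x\in Q$ at which an algorithm is given access to $f(x,\cdot,\cdot)$.

When $U$ and $W$ are finite, a query is a fixed number of evaluations of $f$.

### 2.2 Graph construction

Bisecting $Q$ in all coordinates $k$ times gives the closed *dyadic cubes of generation $k$*, of side $h_k=\ell2^{-k}$. A *cell* is a nonempty intersection of such a cube with $X$. Cells are indexed by their cubes.

Choose finite sets $U_k\subset U$ and $W_k\subset W$ so fine that replacing $u$ and $w$ by nearest points $u'\in U_k$ and $w'\in W_k$ changes $f$ by at most $h_k$.

Let $C$ be a cell of generation $k$, and let $P$ be its ancestor cube of generation $\lceil k/s\rceil$. Interpolate $f(\cdot,u',w')$ at a regular grid of $s^n$ points of $P$, with degree at most $s-1$ in each variable. Let $\hat f_k(C,u',w')$ be the value of the interpolant at the centre of the cube of $C$. For $s=1$ this is just the value of $f$ at that centre.

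Interpolation reproduces the Taylor polynomial of degree $s-1$, and its operator norm does not depend on $P$. Its error is therefore at most $c(n,s)Lh_{\lceil k/s\rceil}^s\le c(n,s)L\ell^{s-1}h_k$. Hence

$$|f(x,u,w)-\hat f_k(C,u',w')|\le e_k:=c_0h_k\qquad(x\in C,\ u\in U,\ w\in W), \tag{3}$$

where $c_0=1+L+c(n,s)L\ell^{s-1}$. The map $\hat f_k$ serves as a symbolic image whose edges are labelled by $(u',w')$.

The labels must be kept. The rule in [3] retains a cell if, for each constant $w$, it starts an infinite path in the graph of $f(\cdot,U,w)$. This lets the input depend on $w$. For $x^+=u+w$ with $X=[-1,1]^n$ and $U=W=[-2,2]^n$, the choice $u=-w$ shows that no cell is ever removed, although the largest RCIS is empty. We therefore use the usual safety game rule, in which one input must serve all disturbances.

## 3 Main results

Assumptions 1 and 2 hold throughout this section. We first show that the sets $R_t$ are the superlevel sets of one Lipschitz function. We then place the output of the algorithm between nearby superlevel sets, and deduce the rate and the cost.

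### 3.1 Robust control invariance condition

**Lemma 1.** *The sets $R_t$ are compact, decrease with $t$, and satisfy $R_t=\bigcap_{t'<t}R_{t'}$. The function*

$$V(x)=\max\{t:x\in R_t\}$$

*is well defined and $L$-Lipschitz on $X$, and $R_t=\{x\in X:V(x)\ge t\}$.*

*Proof.* Monotonicity follows from (2). Let $t_j$ be nondecreasing with limit $t$, and put $S=\bigcap_j\overline{R_{t_j}}$. We show that $S$ is $t$-invariant.

For $x\in S$, choose $x_j\in R_{t_j}$ with $x_j\to x$, and $u_j$ with $f(x_j,u_j,W)\subset(R_{t_j})^{t_j}$. Pass to a subsequence along which $u_j\to u$. Fix $w$, so that $p_j=f(x_j,u_j,w)$ tends to $p=f(x,u,w)$.

If $t>0$ and $|b|<t$, then $p+b\in p_j+t_j\mathbb B\subset R_{t_j}$ for large $j$. Thus $p+b\in S$, and $p+t\mathbb B\subset S$ because $S$ is closed. If $t\le0$, there are points of $R_{t_j}$ within $|t_j|$ of $p_j$. They have a limit point in $S$ within $|t|$ of $p$. In both cases $p\in S^t$.

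Hence $S\subset R_t$. A constant sequence $t_j$ gives closedness, and a strictly increasing one gives the intersection formula. Since $f$ is bounded, $R_t=X$ for very negative $t$, while $R_t=\emptyset$ for $t>\ell$. So the maximum defining $V$ exists, and $R_t=\{V\ge t\}$.

Finally, let $x\in R_t$ and $x'\in X$. Using at $x'$ the input of $x$, we see from (2) that $R_t\cup\{x'\}$ is $(t-L|x-x'|)$-invariant. Thus $V(x')\ge V(x)-L|x-x'|$. ∎

We say that a cell $C$ of generation $k$ *passes the test $(S,t)$* if $\hat f_k(C,u,W_k)\subset S^t$ for some $u\in U_k$.

**Lemma 2.** *(i) If $C$ passes the test $(S,t)$ with input $u$, then $f(C,u,W)\subset S^{t-e_k}$.*

*(ii) If $f(x,u,W)\subset S^{t+e_k}$ for some $x\in C$ and $u\in U$, then $C$ passes the test $(S,t)$.*

*Proof.* In (i), $f(x,u,w)$ is within $e_k$ of $\hat f_k(C,u,w')$ for all $x\in C$ and $w\in W$, by (3). In (ii), $\hat f_k(C,u',w)$ is within $e_k$ of $f(x,u,w)$ for all $w\in W_k$. Apply (2) in each case. ∎

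### 3.2 Computation of robust control invariant set

At iteration $k$ the algorithm holds an accepted set $I_{k-1}$ and a family $\mathcal C_k$ of undecided cells. Let $\mathrm{select}_k(t)$ be the largest family $\mathcal F\subset\mathcal C_k$ all of whose cells pass the test $(I_{k-1}\cup\bigcup\mathcal F,\,t)$. The test is monotone in the set. Hence this family exists, and is found by starting from $\mathcal C_k$ and deleting failing cells until none fails. If $X$ is a finite union of boxes, all sets involved are finite unions of boxes.

**Algorithm 1.** *Input:* system (1) and $\varepsilon>0$.

Set $I_0=\emptyset$, $O_0=X$ and $\mathcal A_0=\{X\}$. For $k=1,2,\dots$:

1. *Subdivision.* Let $\mathcal C_k$ consist of the cells of generation $k$ whose parents are in $\mathcal A_{k-1}$.
2. *Graph construction.* Compute $\hat f_k$ on $\mathcal C_k\times U_k\times W_k$.
3. *Selection.* Let $\mathcal I_k=\mathrm{select}_k(r+2e_k)$ and $\mathcal O_k=\mathrm{select}_k(r-2e_k)$. Put
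$$I_k=I_{k-1}\cup\bigcup\mathcal I_k,\qquad O_k=I_{k-1}\cup\bigcup\mathcal O_k,\qquad\mathcal A_k=\mathcal O_k\setminus\mathcal I_k.$$
4. *Termination.* If $d_H(I_k,O_k)\le\varepsilon$, return $I_k$ and $O_k$.

Statements about $k\to\infty$ refer to the iteration without step 4. Since $\mathcal I_k\subset\mathcal O_k$, we have $O_k=I_k\cup\bigcup\mathcal C_{k+1}$. The sets $I_k$ increase and the sets $O_k$ decrease.

### 3.3 Convergence of algorithm

**Lemma 3.** *For $k\ge1$, the set $I_k$ is $(r+e_k)$-invariant, and*

$$R_{r+3e_k}\subset I_k\subset R_{r+e_k}\subset R_r\subset R_{r-e_k}\subset O_k\subset R_{r-3e_k}. \tag{4}$$

*Moreover, $|V-r|\le3e_k$ on every cell of $\mathcal A_k$.*

*Proof.* Assume that $I_{k-1}$ is $(r+e_{k-1})$-invariant and that $R_{r-e_{k-1}}\subset O_{k-1}$. This holds for $k=1$. Let $t=r\pm2e_k$ and $S=I_{k-1}\cup\bigcup\mathrm{select}_k(t)$.

Since $t-e_k\le r+e_{k-1}$, the set $I_{k-1}$ is $(t-e_k)$-invariant. By Lemma 2(i), so is $S$. Hence $S\subset R_{t-e_k}$.

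Since $t+e_k\ge r-e_{k-1}$, we have $R_{t+e_k}\subset O_{k-1}=I_{k-1}\cup\bigcup\mathcal C_k$. Let $\mathcal F$ consist of the cells of $\mathcal C_k$ that meet $R_{t+e_k}$. Then $R_{t+e_k}\subset I_{k-1}\cup\bigcup\mathcal F$, and Lemma 2(ii) gives $\mathcal F\subset\mathrm{select}_k(t)$. Hence $R_{t+e_k}\subset S$.

The two choices of $t$ give (4) and complete the induction. A cell of $\mathcal A_k$ lies in $R_{r-3e_k}$. It does not meet $R_{r+3e_k}$, since it would then belong to $\mathcal I_k$. This proves the last claim. ∎

Write $E_k(r)=d_H(I_k,O_k)$. By (4), this computed quantity bounds both $d_H(I_k,R_r)$ and $d_H(O_k,R_r)$.

**Lemma 4.** *For each $\varepsilon\in(0,\ell]$ there is a set $D_\varepsilon$ of at most $(2\ell/\varepsilon)^n$ real numbers, independent of $k$ and $r$, such that*

$$E_k(r)>\varepsilon\quad\Longrightarrow\quad\operatorname{dist}(r,D_\varepsilon)\le3e_k.$$

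*Proof.* Take the generation of cubes whose side lies in $(\varepsilon/2,\varepsilon]$. Let $D_\varepsilon$ consist of the maxima of $V$ over its cells. Suppose that $\operatorname{dist}(r,D_\varepsilon)>3e_k$, and let $x\in O_k$ lie in a cell $C$ of this generation. By (4), $\max_CV\ge r-3e_k$, and therefore $\max_CV>r+3e_k$. Thus $C$ meets $R_{r+3e_k}\subset I_k$, and $x$ is within $\varepsilon$ of $I_k$. ∎

**Theorem 1.** *Let system (1) satisfy Assumptions 1 and 2.*

*(i) For every $r\ge0$, each $I_k$ is an RCIS and $\bigcap_kO_k=R_r$.*

*(ii) For almost every $r>0$ and every $\gamma>0$,*

$$E_k(r)=O\Big(\big(h_k\log^{1+\gamma}(1/h_k)\big)^{1/n}\Big)\qquad(k\to\infty).$$

*(iii) For $0<\alpha<1/n$, the set of $r$ at which $E_k(r)=O(h_k^\alpha)$ fails has Hausdorff dimension at most $n\alpha$. The set of $r$ at which $E_k(r)\to0$ fails is countable.*

*Proof.* Part (i) follows from Lemmas 1 and 3.

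For (ii), apply Lemma 4 with $\varepsilon_k=(h_kk^{1+\gamma})^{1/n}$ and $k$ large. The values of $r$ with $E_k(r)>\varepsilon_k$ lie in a set of measure at most $6c_0(2\ell)^nk^{-1-\gamma}$. These bounds are summable. By the Borel–Cantelli lemma, almost every $r$ satisfies $E_k(r)\le\varepsilon_k$ for all large $k$. Let $\gamma$ run through a sequence tending to zero.

For (iii), take $\varepsilon_k=h_k^\alpha$. For infinitely many $k$, an exceptional $r$ belongs to a union of $O(h_k^{-n\alpha})$ intervals of length $6c_0h_k$. Since $\sum_kh_k^{\lambda-n\alpha}<\infty$ for $\lambda>n\alpha$, the exceptional set has zero $\lambda$-dimensional Hausdorff measure. Finally, $E_k(r)\to0$ whenever $r$ is outside the countable set $\bigcup_jD_{h_j}$. ∎

### 3.4 Computational load

**Theorem 2.** *Let system (1) satisfy Assumptions 1 and 2. For almost every $r>0$, the family $\mathcal C_k$ has $O(h_k^{1-n})$ cells, and the first $k$ iterations make $O(h_k^{-(n-1)/s})$ queries. For these $r$, Algorithm 1 terminates for every $\varepsilon>0$. For every $\gamma>0$, it makes*

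$$O\Big(\big(\varepsilon^{-n}\log^{1+\gamma}(1/\varepsilon)\big)^{(n-1)/s}\Big)$$

*queries as $\varepsilon\to0$. The constants may depend on the system, $s$, $r$ and $\gamma$.*

*Proof.* Extend $V$ to an $L$-Lipschitz function on $Q$ by the formula $\max_{p\in X}(V(p)-L|x-p|)$. The function $t\mapsto\operatorname{vol}\{x\in Q:V(x)\le t\}$ is bounded and monotone, so it has a finite derivative almost everywhere. Fix a point $r$ of differentiability at which Theorem 1(ii) holds. There is a constant $c_r$ with

$$\operatorname{vol}\{x\in Q:|V(x)-r|\le\delta\}\le c_r\delta\qquad(\delta>0).$$

Let $k\ge2$ and $j\le k$, and let $P$ be the ancestor of generation $j$ of a cell in $\mathcal C_k$. By Lemma 3, $|V-r|\le3e_{k-1}\le6c_0h_j$ on that cell. Hence $|V-r|\le(6c_0+L)h_j$ on $P$. Comparing volumes, there are at most $c_r(6c_0+L)h_j^{1-n}$ such cubes $P$.

The choice $j=k$ bounds the number of cells. The choice $j=\lceil k/s\rceil$, with $s^n$ queries per cube, shows that iteration $k$ makes $O(2^{k(n-1)/s})$ queries. As $n\ge2$, the sum over the first $k$ iterations has the same order.

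By Theorem 1(ii), $E_k(r)\to0$. Moreover, for small $\varepsilon$, the inequality $E_k(r)\le\varepsilon$ holds at an index $k$ with $h_k^{-1}=O(\varepsilon^{-n}\log^{1+\gamma}(1/\varepsilon))$. This gives the last bound. ∎

## 4 Illustrative examples

Sard's theorem might suggest that smooth dynamics give a linear rate at almost every $r$. The first example shows that even polynomial dynamics do not improve the exponent $1/n$. It also proves that the exponent in Theorem 2 is optimal among all algorithms. The second example concerns the logarithm.

### 4.1 Example 1: A switched affine system

Fix an integer $q\ge3$ and put

$$a=q^{-n},\quad M=2q-1,\quad T=\frac{q-1}{1-qa},\quad\beta=1+aT,\quad\kappa=\frac1{1-a},\quad\Lambda=4q.$$

Then $a\le1/9$, $aM\le1$, $2\le T\le q$, $(q-1)\beta+aT=T$ and $a\kappa+1=\kappa$.

**A self-similar function.** There is a nondecreasing 1-Lipschitz function $\varphi$ on $[0,M]$, with $\varphi(0)=0$ and $\varphi(M)=T$, such that

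$$\varphi(2d+\zeta/M)=d\beta+a\varphi(\zeta)\qquad(d=0,\dots,q-1,\ \ \zeta\in[0,M]), \tag{5}$$

and which has slope 1 between consecutive blocks $[2d,2d+1]$. Indeed, these rules map the nondecreasing 1-Lipschitz functions with the stated endpoint values into themselves, and contract the supremum distance by the factor $a$. Extend $\varphi$ by $\varphi(z)=z$ for $z\le0$ and $\varphi(z)=T$ for $z\ge M$.

Write $\tilde z=2d+\zeta/M$. Monotonicity, the Lipschitz bound and (5) give

$$\varphi(z)\ge d\beta+a\varphi(\zeta)-(\tilde z-z)_+\qquad(z\in\mathbb R). \tag{6}$$

For each $z$, equality holds for some $(d,\zeta)$. Take for $\tilde z$ the first point of a block with $\tilde z\ge z$, or $\tilde z=M$ if $z>M$.

**The system.** Let $X=Q=[-\Lambda,\Lambda]^n$ and $W=\{0,\dots,n\}$. For a state $x$, put

$$z=\frac{x_1-x_2}2,\qquad y=\frac{x_1+x_2}2,\qquad\xi_0=-1,\qquad\xi_i=4\Lambda(x_i-\Lambda+1)\quad(1\le i\le n).$$

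Note that $|z|+|y|=\max(|x_1|,|x_2|)$. Let $\langle z,y\rangle$ denote the point $(y+z,y-z,0,\dots,0)$. The input is $u=(d,\zeta,\sigma_0,\sigma_1,v_0,\dots,v_n)$, and $U$ is defined by

$$d\in\{0,\dots,q\},\quad\zeta\in[0,M],\quad\sigma_0,\sigma_1\in[0,3\Lambda/a],\quad|v_i|\le\Lambda,\quad v_0+\sum_{i=1}^nq^{i-1}v_i\ge-1.$$

With $\bar w=\min(w,1)$, the dynamics are

$$f(x,u,w)=\begin{cases}\big\langle\zeta,\ a^{-1}\big(y-d\beta+\bar w(\tilde z-z)\big)+\sigma_{\bar w}\big\rangle,&d<q,\\[2pt]\langle\xi_w,\ v_w\rangle,&d=q.\end{cases} \tag{7}$$

For each $(d,w)$, this map is affine in the state and the remaining inputs. By Lagrange interpolation in $(d,w)$, it is the restriction of a polynomial.

The modes $d<q$ will produce the graph of $\varphi$ as part of the boundary of $R_r$. The mode $d=q$ adds $n$ values of $\varphi$. To express this, define

$$g(x)=y-\varphi(z),\qquad G(x)=\sum_{i=1}^nq^{i-1}\varphi(\xi_i),\qquad\Theta=\sum_{i=1}^nq^{i-1},\qquad\nu=\kappa(1+\Theta),$$

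and the cubes

$$Y=(\Lambda-1,\dots,\Lambda-1)+\tfrac14\mathbb B,\qquad Y_0=\{x:\xi_1,\dots,\xi_n\in[0,M]\}\subset Y.$$

The function $g$ is 1-Lipschitz. It satisfies $g\le\Lambda$ on $X$, because $g=x_2$ when $z\le0$ and $g\le y$ otherwise. On $Y$ we have $g\ge\Lambda-5/4>a\Lambda$.

We also need the perturbed maps $f_\psi=f+\langle0,\psi(x)\rangle$, where $\psi\ge0$ is smooth. The largest RCIS of $f_\psi$ is denoted by $R_r^\psi$, so that $R_r^0=R_r$.

**Lemma 5.** *Let $1/4<r\le1$.*

*(i) If $p+r\mathbb B\subset R_r^\psi$, then $g(p)\le-\kappa r$.*

*(ii) If $x\in R_r^\psi\setminus Y$, then $g(x)\le-a\kappa r-a\psi(x)$.*

*(iii) At a point of $R_r^\psi\cap Y$, every input that keeps all successors in $R_r^\psi$ has $d=q$.*

*(iv) $R_r\cap Y_0=\{x\in Y_0:G(x)\ge\nu r\}$.*

*Proof.* Put $S=R_r^\psi$. For (i)–(iii) we may assume that $S\neq\emptyset$. Take $x\in S$ and an input such that $p_w+r\mathbb B\subset S$ for all $w$, where $p_w=f_\psi(x,u,w)$.

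If $d=q$, then $p_i\in X$ forces $|\xi_i|\le\Lambda$ for $1\le i\le n$, so $x\in Y$.

If $d<q$, choose $w=1$ when $\tilde z>z$, and $w=0$ otherwise. By (7), (6) and $\sigma_w\ge0$,

$$a\big(g(p_w)-\psi(x)\big)\ge y-d\beta+(\tilde z-z)_+-a\varphi(\zeta)\ge g(x). \tag{8}$$

In particular $g(x)\le a\Lambda$, so $x\notin Y$. This proves (iii). It also shows that (8) and $g\le a\Lambda$ hold at every point of $S\setminus Y$.

Thus $g$ takes no value in $(a\Lambda,\Lambda-5/4)$ on $S$. A cube $p+r\mathbb B\subset S$ is connected and is too large to lie in $Y$, so it lies in $S\setminus Y$. In particular, $S\setminus Y$ is nonempty. Let $\Delta=\sup_{S\setminus Y}g$. Any such cube contains $p+\langle0,r\rangle$, and therefore $g(p)\le\Delta-r$. Inequality (8) now gives $\Delta\le a(\Delta-r)$, that is, $\Delta\le-a\kappa r$. Hence $g(p)\le-\kappa r$, which is (i). Substituting this in (8) gives (ii).

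For (iv), let $\psi=0$. If $x\in R_r\cap Y_0$, then (iii) and (i) give an input with

$$v_i\le\varphi(\xi_i)-\kappa r\qquad(0\le i\le n). \tag{9}$$

Since $\varphi(\xi_0)=-1$, the constraint on $v$ implies $G(x)\ge\nu r$.

Conversely, let $H=\{x\in X:g(x)\le-a\kappa r\}$. For $\zeta\in[-1,M]$, put $\pi(\zeta)=\langle\zeta,\varphi(\zeta)-\kappa r\rangle$. We have $g(\pi(\zeta))=-\kappa r$ and $|\pi(\zeta)|+r\le M+T+\kappa+1\le\Lambda$. Hence $\pi(\zeta)+r\mathbb B\subset H$.

For $x\in H$, choose $(d,\zeta)$ with equality in (6). Then, for both values of $\bar w$,

$$-2\Lambda/a\le a^{-1}\big(y-d\beta+\bar w(\tilde z-z)\big)\le\varphi(\zeta)-\kappa r.$$

Suitable $\sigma_0,\sigma_1\in[0,3\Lambda/a]$ therefore give $f(x,u,w)=\pi(\zeta)$ for all $w$. So $H$ is an RCIS.

If $x\in Y_0$ and $G(x)\ge\nu r$, take $d=q$ and equality in (9). This input belongs to $U$ and gives $f(x,u,w)=\pi(\xi_w)$. Hence $H\cup\{x\}$ is an RCIS, and $x\in R_r$. ∎

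The next lemma shows that $G$ is nearly constant on a large cube at every relevant level. Put

$$\alpha_q=\frac{\log(2q-1)}{n\log q},$$

so that $M^{-1}=a^{\alpha_q}$, and $\alpha_q\to1/n$ as $q\to\infty$.

**Lemma 6.** *There is $c_1>0$ such that, for all $0<r\le1$ and $0<\tau\le1/4$, the set*

$$\{x\in Y_0:\nu r\le G(x)<\nu r+\tau\}$$

*contains a cube of radius $c_1\tau^{\alpha_q}$.*

*Proof.* Put $\Gamma=\Theta T$. Direct calculation gives $\Gamma=\beta/a$. Iterating (5), each word $d_1,\dots,d_j\in\{0,\dots,q-1\}$ determines an interval of length $M^{1-j}$ in $[0,M]$ on which

$$\varphi\in\beta\sum_{m=1}^jd_ma^{m-1}+[0,a^jT].$$

Choose one word $(d_{i,m})_m$ for each coordinate $\xi_i$. This determines a cube in $Y_0$, of side $M^{1-j}/(4\Lambda)$, on which

$$G\in\Gamma\sum_{m=1}^j\Big(\sum_{i=1}^nq^{i-1}d_{i,m}\Big)a^m+[0,\Gamma a^j].$$

The inner sums range independently over all digits in base $q^n=1/a$. So for each integer $N$ with $0\le N<a^{-j}$, there is such a cube on which $N\Gamma a^j\le G\le(N+1)\Gamma a^j$.

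Take the least $j$ with $2\Gamma a^j\le\tau$, and let $N=\lceil\nu r/(\Gamma a^j)\rceil$. Then

$$\nu r\le N\Gamma a^j<(N+1)\Gamma a^j<\nu r+\tau.$$

Since $\Theta\ge4$ and $\kappa\le9/8$, we have $\nu+1/4\le2\Theta\le\Gamma$. Thus $N<a^{-j}$, as required. By minimality of $j$, $M^{-j}=(a^j)^{\alpha_q}\ge(a\tau/(2\Gamma))^{\alpha_q}$, which gives the stated radius. ∎

We now show that a narrow bump in the dynamics, placed anywhere on an $(n-1)$-dimensional face, removes this whole cube from the invariant set.

**Lemma 7.** *Let $1/2\le r\le1$ and $0<\tau\le1/4$, and put*

$$F=\{p:\ |p_1+2+\kappa r|\le\tfrac14,\ \ p_2=-a\kappa r-\tau,\ \ |p_i|\le\tfrac14\ \text{for } i\ge3\}.$$

*Suppose that $\psi\ge0$ vanishes on $Y$ and that $\psi(p)=2\tau/a$ at some $p\in F$. Then $d_H(R_r,R_r^\psi)\ge c_1\tau^{\alpha_q}$.*

*Proof.* We have $p_1<p_2$, so $g(p)=p_2=-a\kappa r-\tau$. Also $p\notin Y$. Lemma 5(ii) therefore gives $p\notin R_r^\psi$.

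Let $x\in R_r^\psi\cap Y_0$. By Lemma 5(i) and (iii), its input has $d=q$ and satisfies (9). Write $v_0=-1-\kappa r-\delta$ with $\delta\ge0$. Then

$$f_\psi(x,u,0)=(-2-\kappa r-\delta,\ -\kappa r-\delta,\ 0,\dots,0).$$

Suppose that $\delta\le\tau$. This point then differs from $p$ by $r-\tau+\delta\in[0,r]$ in the second coordinate, and by at most $1/2\le r$ in the others. An additive disturbance could move the state to $p$, contradicting invariance. Hence $\delta>\tau$, and the constraint on $v$ gives $G(x)>\nu r+\tau$.

The cube of Lemma 6 is thus disjoint from $R_r^\psi$. Its centre lies in $R_r$ by Lemma 5(iv). ∎

**Theorem 3.** *Let $n\ge2$, $s\ge1$ and $\alpha>1/n$. Consider system (7) with $q$ so large that $\alpha_q\le\alpha$. There is $c>0$ such that the following hold for every $r\in[1/2,3/4]$.*

*(i) For all large $k$, both $d_H(I_k,R_r)$ and $d_H(O_k,R_r)$ are at least $c\,h_k^\alpha$.*

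*(ii) Let $\Psi_s$ be the set of smooth $\psi\ge0$ whose partial derivatives of orders $0,\dots,s$ are bounded by 1. Consider any adaptive, possibly randomized, algorithm that learns about $\psi$ only through queries to $f_\psi$. Suppose that for each $\psi\in\Psi_s$, with probability at least $2/3$, it stops and returns a set within Hausdorff distance $\varepsilon$ of $R_r^\psi$. If $\varepsilon$ is small enough, its expected number of queries on the unperturbed system (7) is at least*

$$c\,\varepsilon^{-(n-1)/(s\alpha)}.$$

*Proof.* (i) Let $t$ be $r$ or $r-e_k$, with $k$ large. Apply Lemma 6 at level $t$ with $\tau=\nu e_k$. By Lemma 5(iv), the centre of the resulting cube lies in $R_t$, at distance at least $c_1(\nu e_k)^{\alpha_q}$ from $R_{t+e_k}$. Both claims follow from the inclusions $I_k\subset R_{r+e_k}$ and $R_{r-e_k}\subset O_k$ in (4).

(ii) We use the standard argument with disjoint bumps. Define $\tau$ by $c_1\tau^{\alpha_q}=3\varepsilon$. Fix a smooth $\chi\ge0$ supported in the interior of $\mathbb B$, with $\chi(0)=1$. For $p\in F$, put

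$$\psi_p(x)=\frac{2\tau}a\,\chi\Big(\frac{x-p}\eta\Big),\qquad\eta=c_2\tau^{1/s}.$$

Take $c_2$ large, depending only on $a$, $s$ and $\chi$, and then take $\varepsilon$ so small that $\tau,\eta\le1/4$. Each $\psi_p$ belongs to $\Psi_s$ and vanishes on $Y$.

A grid of spacing $2\eta$ in $F$ gives at least $(4\eta)^{1-n}$ such functions with disjoint supports. For each of them, Lemma 7 gives $d_H(R_r,R_r^{\psi_p})\ge3\varepsilon$.

Run the algorithm on $f$ and on $f_{\psi_p}$ with the same random choices. With probability at least $1/3$, both answers are correct, and they must then be different. This can happen only if the run on $f$ queries a state in the support of $\psi_p$. Summing over the disjoint supports, the expected number of queries on $f$ is at least $(4\eta)^{1-n}/3$. This is a constant multiple of $\varepsilon^{-(n-1)/(s\alpha_q)}$, and $\alpha_q\le\alpha$. ∎

All maps $f_\psi$ with $\psi\in\Psi_s$ satisfy Assumption 2 with common constants. As $\alpha\downarrow1/n$, the exponents in Theorem 3 tend to those of Theorems 1 and 2.

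The proof of (ii) also covers deterministic algorithms which, like Algorithm 1, are only required to be correct when they stop. If a terminating run on $f$ missed the support of some $\psi_p$, the run on $f_{\psi_p}$ would stop with the same answer, which would be wrong.

### 4.2 Example 2: A Lipschitz system

**Proposition 1.** *For each $n\ge2$ there is a system satisfying Assumptions 1 and 2 with $s=1$ such that, for almost every $r\in(1,2)$,*

$$\limsup_{k\to\infty}\frac{d_H(O_k,R_r)}{\big(h_k\log(1/h_k)\big)^{1/n}}=\infty.$$

*Proof.* We construct a Cantor set $K$ in $[4,5]^n$ from cubes of side $\lambda_j=(3^{-j}+6^{-j})/2$ at stage $j\ge0$. Each cube contains $3^n$ cubes of the next stage, placed at the left end, the middle or the right end in each coordinate. These are separated by gaps of $6^{-j}/8$. Label them $0,\dots,3^n-1$, giving the central cube the largest label.

For $p\in K$, let $Z(p)\in[0,1]$ be the number whose digits in base $3^n$ are the successive labels of $p$. Two points that first separate at stage $j+1$ are at least $6^{-j}/8$ apart, and their values differ by at most $3^{-nj}\le6^{-j}$. So $Z$ is 8-Lipschitz on $K$. Extend it by

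$$Z(x)=\max_{p\in K}\big(Z(p)-16|x-p|\big).$$

The centre $o$ of a cube $P$ of stage $j$ belongs to $K$ and maximizes $Z$ over $K\cap P$. As $P$ varies, $Z(o)$ takes all the values $N3^{-nj}$ with $1\le N\le3^{nj}$. If $|x-o|\le\lambda_j/4$ and $p\in K\setminus P$, then $|x-p|\ge|o-p|/2$, so $Z(p)-16|x-p|\le Z(o)$. Therefore

$$Z\le Z(o)\quad\text{on }o+\tfrac14\lambda_j\mathbb B. \tag{10}$$

Let $X=[-3,3]^n\cup[4,5]^n$, and let $U$ and $W$ be single points. Put $f=0$ on the first cube and $f(x)=(2-Z(x),0,\dots,0)$ on the second. Extend $f$ to a Lipschitz map on $Q=[-3,5]^n$. For $1\le r\le2$, a cube of radius $r$ in $X$ must lie in $[-3,3]^n$. Hence

$$R_r=[-3,3]^n\cup\{x\in[4,5]^n:Z(x)\ge r-1\}. \tag{11}$$

Fix an integer $A\ge2$, and let $m(j)=\lceil\log_{3^n}(Aj)\rceil$. Take $r$ uniformly distributed in $(1,2)$. The event that the digits $j+1,\dots,j+m(j)$ of $r-1$ in base $3^n$ all vanish has probability at least $1/(3^nAj)$. Along the sequence $j_1=1$, $j_{i+1}=j_i+m(j_i)$, these events are independent, and

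$$\sum_i\frac1{j_i}\ge\sum_j\frac1{j\,m(j)}=\infty.$$

By the second Borel–Cantelli lemma, for almost every $r$ there are infinitely many $j$ for which some centre $o$ of stage $j$ satisfies

$$0<r-1-Z(o)\le t_j:=\frac{3^{-nj}}{Aj}.$$

For such a large $j$, choose $k$ with $t_j\le e_k<2t_j$. By (4) and (11), $o\in R_{r-e_k}\subset O_k$. By (10), $o$ is at distance at least $3^{-j}/8$ from $R_r$. On the other hand, $h_k\log(1/h_k)\le c_33^{-nj}/A$ for large $j$, with $c_3$ independent of $A$. The upper limit is thus at least $(A/c_3)^{1/n}/8$. Let $A\to\infty$. ∎

The same construction shows why some values of $r$ must be excluded from Theorem 1(ii). Replace $Z$ by the smooth function $\tfrac12-\exp(-1/\|x-o\|_2^2)$, where $o$ is the centre of $[4,5]^n$. At $r=3/2$, formulas (4) and (11) give an outer error of order at least $(\log(1/h_k))^{-1/2}$.

## 5 Concluding remarks

For Lipschitz systems with $n\ge2$ states, compact constraints and an additive box disturbance, subdivision approximates the largest RCIS from both sides with Hausdorff exponent $1/n$ at almost every disturbance bound. This exponent is optimal even for polynomial dynamics. Smoothness of order $s$ reduces the number of sampled states, whose optimal exponent is $n(n-1)/s$.

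The results give no rate at a prescribed bound such as $r=0$, although the outer approximations converge there and any output of the algorithm is certified. We have not determined the optimal cost of sampling continuous input and disturbance sets, or the exact logarithmic factor in the number of queries.
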